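# Quantifying the Price of Hierarchy in Benchmarking Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigorous performance studies repeat their experiments in a hierarchy: several builds, several executions of each build, several measurements in each execution. Kalibera and Jones showed how to choose the repetition counts. But the hierarchy is itself a choice. Many sources of non-determinism, such as the layouts of separately built components, can be redrawn in any pattern, and their effects may interact. We ask how much experimentation time is lost by nesting them.

We consider independent sources with known variance components, monotone and subadditive redrawing costs, and experiments that never return to a discarded draw. Suppose that redrawing everything costs at most $m$ times the cheapest step, for an integer $m$. Then, in the long run, the best hierarchy with real-valued repetition counts needs at most $1+\frac13+\dots+\frac1{2m-1}$ times as long as any schedule with any unbiased linear estimator. This constant is exact for every $m$, and whole-number counts add at most 4.1%. With $d$ sources and no limit on $m$, the worst-case factor is $(\frac12+o(1))\ln d$. With submodular costs and interactions among at most $k$ sources at a time, it is $(\frac12+o(1))\ln k$, however many sources there are.

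## 1. Introduction

The time available for experiments limits how precisely a performance change can be reported. Execution time depends on code layout, link order, memory placement and other accidents, and an honest estimate has to average over them [Mytkowicz et al. 2009; Curtsinger and Berger 2013]. Some can be redrawn in milliseconds, while others need a rebuild.

Kalibera and Jones [2020] arrange these sources of non-determinism in levels. They derive the best number of repetitions at each level and construct a confidence interval for the ratio of two mean execution times. They also remark that the runtime, the compiler and the class libraries of their platform could be rebuilt separately, giving further levels, and they leave this untried.

Their remark raises a prior question. Components that can be rebuilt separately need not be levels at all. We could, for instance, rebuild them in rotation, so that none lies above another. *How much better than the best hierarchy can such an experiment be?*

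We answer this question for independent sources with known variance components. An experiment may redraw any set of sources before each measurement, at a monotone and subadditive cost, and may weight its measurements arbitrarily. It may not restore an earlier draw.

We contribute the following.

1. **A Limit for Every Schedule.** The product of cost and variance is at least the value of a shortest-path problem. The proof rests on a rearrangement that makes the optimal weights non-negative.
2. **The Exact Price of Hierarchy.** If a full redraw costs at most $m$ cheapest steps, for an integer $m$, the worst-case loss with real-valued counts is exactly $1+\frac13+\dots+\frac1{2m-1}$.
3. **Bounds Free of the Cost Ratio.** The worst-case loss is asymptotic to $\frac12\ln d$ for $d$ sources. For submodular costs, it is asymptotic to $\frac12\ln k$ for interactions of order at most $k$.
4. **An Optimal Experiment.** For exchangeable sources with equal additive costs, rotation is optimal in the long run, whatever the variance components are.

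## 2. Background: Current Experiment Designs

### 2.1 Currently Proposed Designs

Suppose that an experiment takes time $C$ and gives an unbiased estimate with variance $V$. Repeating it for a long time $\mathcal B$ gives variance about $CV/\mathcal B$. The product $CV$ is therefore the standard measure of inefficiency [Glynn and Whitt 1992]. We call it the *work* of the experiment.

In a hierarchy, let level $j$ have $N_j$ units in total, with cost $b_j$ per unit and variance component $\sigma_j^2$. The work is

$$\Big(\sum_j b_jN_j\Big)\Big(\sum_j \sigma_j^2/N_j\Big).$$

It is smallest when $N_j$ is proportional to $\sigma_j/\sqrt{b_j}$, as in multistage sampling [Cochran 1977]. The ratios $N_j/N_{j+1}$ are the repetition counts of Kalibera and Jones [2013; 2020], before rounding.

### 2.2 What These Designs Leave Open

A hierarchy redraws all lower levels whenever it redraws a higher one. This can be wasteful. An effect that depends jointly on two layouts, such as a cache conflict, is renewed by redrawing either layout. Redrawing both together renews it once, whereas redrawing them at different times renews it twice. No choice of repetition counts recovers this saving.

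### 2.3 Related Efforts

The closest bounds that we know are due to Kahalé [2020]. He fixes an order of the inputs of a simulation and redraws a random initial segment at each step. Proposition 2.6 of his arXiv version gives a lower bound for these nested schemes. It also shows that frequencies inversely proportional to cost come within $2(1+\ln m)$ of that bound, where $m$ is the ratio of the largest step cost to the smallest. Kahalé [2021] gives a related bound for a class of multilevel estimators. Our lower bound has a similar form, and our counts refine his frequencies. Our comparison, however, includes schedules that are not nested, and its constant is exact.

With unit costs and equal weights, our problem is closely related to scheduling tests for failure detection [Cohen et al. 2013]. Cohen, Kaplan and Mansour [2013] compare such schedules with min-sum set cover [Feige et al. 2004], of which our shortest-path problem is a variant. The freedom to weight the measurements has no counterpart there.

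Rotation is known in sensitivity analysis as *winding stairs* [Jansen et al. 1994; Hoyt and Owen 2020]. Arnouts and Goos [2012] show that resetting hard-to-change factors at different times can improve industrial experiments. Our rounding to whole numbers comes from inventory theory [Roundy 1985; Teo and Bertsimas 2001]. Our special case without interactions is the analogue of a bound of Federgruen and Zheng [1992].

## 3. Outline of the New Results

Section 4 explains how to use the results and works through an example. Section 5 gives the model and the proofs, and Section 6 evaluates the bounds.

The proofs share one construction. Starting from any point of a schedule and reading forwards, we meet the sources in some order, and this order defines a hierarchy. Reading backwards defines another. We obtain our bounds by averaging over these hierarchies.

## 4. For Practitioners: The Results without Proofs

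### 4.1 Designing the Experiments

Two quantities are needed. The first is the time $c(A)$ to redraw a set $A$ of sources and take a measurement. The second is the covariance $r(U)$ of two measurements between which exactly the sources in $U$ were redrawn. Initial experiments can estimate both. Our guarantees treat them as known.

Consider a sequence of steps $B_1,\dots,B_q$ that together redraw everything. Let $U_j$ be the union of the first $j$ steps, and calculate

$$\sum_{j=1}^q c(B_j)\,\big(r(U_{j-1})+r(U_j)\big). \tag{1}$$

The smallest such value, $M$, is the length of a shortest path from the empty set to the set of all sources. No schedule has work below $M$. If a proposed hierarchy comes close to $M$, there is little to gain from any other schedule.

A shortest path also supplies a hierarchy. Use the sets $U_j$ as levels, and make $N_j$ proportional to $1/(K_{j-1}+K_j)$, where $K_j$ is the cost of the first $j$ steps. If redrawing everything costs at most $m$ cheapest steps, its work is at most $(1+\frac13+\dots+\frac1{2m-1})M$.

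**Example.** Three components each take one unit of time to rebuild, and measuring takes negligible time. Each component has a main effect of variance 9. Each pair has an interaction of variance 16, and the triple has one of variance 184. The covariances after redrawing zero, one and two components are then 259, 34 and 9. In any order, the level variances are 225, 25 and 9.

| Design | Work |
|---|---|
| Rebuild everything each time | $3\cdot259=777$ |
| Hierarchy with $N=(6,2,1)$ | $9\cdot59=531$ |
| Best hierarchy with real-valued counts | $(15+5+3)^2=529$ |
| Long rotation | $259+2\cdot34+2\cdot9=345$ |

Here $M=345$, so rotation is optimal. The ratio $529/345$ equals $1+\frac13+\frac15$, the worst possible for these costs.

### 4.2 Summarizing the Results

A schedule that is not nested has no natural top-level units. To obtain them, run the whole schedule several times, each time starting from a complete rebuild. The weighted means of the runs are independent and identically distributed. They can take the place of the binary means in the asymptotic intervals of Kalibera and Jones.

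## 5. For Scientists: The Results and the Statistics behind Them

### 5.1 Statistical Model

**Sources.** Let $D=\{1,\dots,d\}$. The execution time is $Y=f(X_1,\dots,X_d)$, where the $X_i$ are independent, $E(Y)=\mu$ and $0<\operatorname{var}(Y)<\infty$.

**Lemma 5.1 (Hoeffding Decomposition [Hoeffding 1948; Efron and Stein 1981]).** *We can write $Y=\mu+\sum_{\emptyset\ne S\subseteq D}f_S$. Each $f_S$ is square integrable, depends only on the $X_i$ with $i\in S$, and integrates to zero over any one of them.*

Write $s_S=\operatorname{var}(f_S)$. The *interaction order* $k$ is the largest $|S|$ with $s_S>0$. If $Y'$ is measured after redrawing the sources in $U$, then

$$\operatorname{cov}(Y,Y')=r(U)=\sum_{S\cap U=\emptyset}s_S. \tag{2}$$

Indeed, in every other product of two terms of the decompositions, some variable occurs in only one factor, so the product has mean zero.

**Costs.** We assume throughout that $c(\emptyset)=0$, that $c$ is otherwise positive, and that it is monotone and subadditive:

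$$c(A)\le c(A\cup B)\le c(A)+c(B).$$

The *cost ratio* is $m=c(D)/\min_i c(\{i\})$. The cost is *submodular* if also $c(A\cup B)+c(A\cap B)\le c(A)+c(B)$. For example, a sequential build has submodular cost if each task takes a fixed time and is rerun whenever a source on which it depends is redrawn.

**Schedules.** A schedule is a sequence of non-empty sets $A_0=D,A_1,\dots,A_{n-1}$. Step $e$ redraws the sources in $A_e$ independently of the past, and measurement $Y_t$ follows step $t-1$. We append a formal step $A_n=D$. The cost is

$$C=\sum_{e=0}^{n-1}c(A_e)=\sum_{e=1}^{n}c(A_e).$$

The estimator is $\sum_t w_tY_t$, with real weights that sum to 1. Its variance is $V=w^{\mathsf T}Rw$, where $R$ is the covariance matrix of the measurements. Let $W$ be the infimum of $CV$ over all schedules and weights.

For a non-empty set $S$ and a measurement $t$, let $e^-$ be the last step $e\le t-1$ that meets $S$, and let $e^+$ be the first step $e\ge t$ that meets $S$. Call $I_S(t)=\{e^-+1,\dots,e^+\}$ the *$S$-cell* of $t$. The $S$-cells partition the measurements. For any vector $v$, write $v(I)=\sum_{t\in I}v_t$. By (2),

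$$(Rv)_t=\sum_S s_S\,v(I_S(t)),\qquad V=\sum_S s_S\sum_{S\text{-cells }I}w(I)^2. \tag{3}$$

**Hierarchies.** A hierarchy is a chain $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_\ell=D$ with real counts $N_1\ge\dots\ge N_\ell>0$. Its cost and variance are

$$C_h=\sum_j\big(c(U_j)-c(U_{j-1})\big)N_j,\qquad V_h=\sum_j\frac{r(U_{j-1})-r(U_j)}{N_j}. \tag{4}$$

When $N_\ell$ and all ratios $N_j/N_{j+1}$ are integers, these are the cost and variance of a balanced nested experiment summarized by its grand mean. Let $H$ be the infimum of $C_hV_h$ over all hierarchies, and let $H_{\rm int}$ be the infimum over these integer ones. Rescaling all counts does not change $C_hV_h$.

Equivalently, a hierarchy gives each source a positive *period* $T_i$, equal to $1/N_j$ for $i\in U_j\setminus U_{j-1}$. With $U(\tau)=\{i:T_i\le\tau\}$, equation (4) becomes

$$C_h=\int_0^\infty c(U(\tau))\frac{d\tau}{\tau^2},\qquad V_h=\int_0^\infty r(U(\tau))\,d\tau=\sum_S s_S\min_{i\in S}T_i. \tag{5}$$

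Some redraws force others, as a new binary forces a new execution. To model this, let $\bar A$ consist of $A$ and everything downstream of it, and set $c(A)=c(\bar A)$. Replacing each $U_j$ by $\bar U_j$ preserves $C_h$ and cannot increase $V_h$. The hierarchies that we construct can therefore respect such dependencies.

### 5.2 The Price of Hierarchy

For $y\ge0$, define

$$\kappa(y)=\sum_{l=0}^\infty\Big(\frac1{2l+1}-\frac1{2l+1+2y}\Big).$$

This function is increasing and concave, and $\kappa(y)=\frac12\ln y+O(1)$ as $y\to\infty$. For a positive integer $y$, it equals $1+\frac13+\dots+\frac1{2y-1}$.

**Theorem 5.2.** *In the model of Section 5.1, the following hold.*

*(a) $H\le\kappa(m)\,W$.*

*(b) For every $d\ge1$, there is a bounded $Y$ with $c(A)=|A|$ and $m=k=d$ for which $H=\kappa(d)\,W$.*

*(c) For every $0<\varepsilon<1/(2d)$,*
$$H\le\frac{\ln(1/\varepsilon)}{2(1-2d\varepsilon)}\,W.$$

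*(d) If $c$ is submodular, then $H\le kW$ and, for every $0<\eta<1$,*
$$H\le\frac{1+\ln(k/\eta)}{2(1-\sqrt\eta)^2}\,W.$$

*(e) $H_{\rm int}\le H/(2\ln^22)<1.041\,H$. Conversely, every schedule whose steps form a chain under inclusion has work at least $H$, whatever its weights and whether or not it is balanced.*

For $d,k\ge3$, take $\varepsilon=1/(2d\ln d)$ and $\eta=1/\ln^2k$. The factors in (c) and (d) become

$$\tfrac12\ln d+\tfrac12\ln\ln d+O(1)\qquad\text{and}\qquad\tfrac12\ln k+\ln\ln k+O(1).$$

By (b), both leading terms are best possible.

### 5.3 A Lower Bound for Every Schedule

We first remove the possibility that the optimal weights are negative.

**Lemma 5.3 (Rearrangement).** *For any schedule and weights, we can reorder steps $1,\dots,n-1$ and choose new weights so that the variance does not increase and the new $w$, $R$ and $V$ satisfy*

$$w_t\ge0\quad\text{and}\quad(Rw)_t=V\qquad\text{for every }t. \tag{6}$$

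*Proof.* For each order, the variance is a non-negative quadratic function on the affine space of weights, so it attains its minimum. Choose an order and weights that minimize it jointly.

Give step $e$ the *position* $x_e=w_1+\dots+w_e$, so that $x_0=0$ and $x_n=1$. The positions of the steps that meet $S$ trace a path from 0 to 1. By (3), the coefficient of $s_S$ in $V$ is the sum of the squared jumps of this path.

Move each position to the nearest point of $[0,1]$. No jump becomes longer. Then sort the steps by position, keeping step 0 first and step $n$ last.

To see the effect of sorting, fix $S$ and consider the gaps between its consecutive sorted positions. The unsorted path crosses every gap at least once. The square of each jump is at least the sum of the squares of the gaps that it crosses. Hence sorting does not increase the coefficient of any $s_S$.

The differences of the sorted positions are non-negative weights, and with the new order they are again a joint minimizer. In particular, they minimize $w^{\mathsf T}Rw$ over all real weights with sum 1. Thus $Rw$ is a constant vector, and multiplying by $w^{\mathsf T}$ shows that the constant is $V$. ∎

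Reordering preserves the cost. When bounding $CV$ from below, we may therefore assume (6), so that $0=x_0\le\dots\le x_n=1$.

A *cover* is a sequence $B_1,\dots,B_q$ of non-empty sets with union $D$. Its *value* is (1), and $M$ is the least value. The minimum exists because sets that add no new source can be deleted. Let $K_j=\sum_{l\le j}c(B_l)$, and let $j(S)$ be the first index for which $B_j$ meets $S$. By (2), the value equals

$$\sum_S s_S\,\big(K_{j(S)-1}+K_{j(S)}\big). \tag{7}$$

**Lemma 5.4 (Covering Bound).** *$W\ge M$.*

*Proof.* Take a schedule that satisfies (6). Put $a_t=\frac12\big(c(A_{t-1})+c(A_t)\big)$, so that $\sum_ta_t=C$.

Fix $t$. Both $A_t,\dots,A_n$ and $A_{t-1},\dots,A_0$ are covers. By (7), the coefficient of $s_S$ in the sum of their values is

$$c(A_{e^-})+2\sum_{e^-<e<e^+}c(A_e)+c(A_{e^+})=2\,a(I_S(t)).$$

By (3), the two values sum to $2(Ra)_t$. Hence $(Ra)_t\ge M$ for every $t$. Using both parts of (6) and the symmetry of $R$,

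$$CV=a^{\mathsf T}Rw=\sum_tw_t(Ra)_t\ge M.\qquad∎$$

### 5.4 Derivation of the Exact Constant

**Lemma 5.5.** *If $\alpha\ge0$, $\beta\ge\alpha+1$ and $\alpha\le y\le\beta$, then*

$$\frac{y-\alpha}{\alpha+\beta}\le\kappa(y)-\kappa(\alpha).$$

*Proof.* By concavity, it is enough to treat $y=\beta$. Put $h=\beta-\alpha\ge1$ and $z=\alpha+\beta$. Then

$$\kappa(\beta)-\kappa(\alpha)=\sum_{l\ge0}\frac{2h}{(2l+1+z)^2-h^2}\ge\sum_{l\ge0}\frac{2h}{(2l+z)(2l+2+z)}=\frac hz.\qquad∎$$

*Proof of Theorem 5.2(a).* Scale the costs so that the cheapest step costs 1, and hence $c(D)=m$. Take a cover of value $M$, and form the hierarchy

$$U_j=B_1\cup\dots\cup B_j,\qquad N_j=\frac1{K_{j-1}+K_j}.$$

By (4) and (7), $V_h=M$.

Put $\widetilde K_j=\min(K_j,m)$ and $N_{q+1}=0$. Subadditivity and monotonicity give $c(U_j)\le\widetilde K_j$. Summing by parts twice,

$$C_h=\sum_jc(U_j)(N_j-N_{j+1})\le\sum_j\widetilde K_j(N_j-N_{j+1})=\sum_j\frac{\widetilde K_j-\widetilde K_{j-1}}{K_{j-1}+K_j}.$$

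Terms with $K_{j-1}\ge m$ vanish. Since $K_j\ge K_{j-1}+1$, Lemma 5.5 bounds each remaining term by $\kappa(\widetilde K_j)-\kappa(\widetilde K_{j-1})$. Thus $C_h\le\kappa(m)$. By Lemma 5.4, $H\le\kappa(m)M\le\kappa(m)W$. ∎

To show that the constant is attained, we solve the symmetric case completely.

**Lemma 5.6 (Optimality of Rotation).** *Suppose that $c(A)=|A|$ and that $s_S$ depends only on $|S|$. Put $\sigma_j^2=\sum_{\min S=j}s_S$. Then*

$$H=\Big(\sum_{j=1}^d\sigma_j\Big)^2,\qquad W=M=\sum_{j=1}^d(2j-1)\sigma_j^2.$$

*Redrawing single sources in rotation, with equal weights, has work tending to $W$ as $n\to\infty$.*

*Proof.* Write $r_j$ for the value of $r(U)$ when $|U|=j$, with $r_j=0$ for $j\ge d$. Then $\sigma_j^2=r_{j-1}-r_j$. There are $\binom{d-j}{l}$ sets of size $l+1$ with minimum $j$, so $\sigma_j$ is non-increasing.

A hierarchy with sorted periods $T_{(1)}\le\dots\le T_{(d)}$ has

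$$C_h=\sum_j1/T_{(j)},\qquad V_h=\sum_j\sigma_j^2T_{(j)}.$$

By Cauchy–Schwarz, its work is at least $(\sum_j\sigma_j)^2$. The periods $T_{(j)}=1/\sigma_j$ attain this bound, in the limit if some $\sigma_j$ is zero.

For rotation, $C=n+d-1$ and $R_{tt'}=r_{|t-t'|}$. Its work therefore tends to

$$r_0+2\sum_{j\ge1}r_j=\sum_j(2j-1)\sigma_j^2. \tag{8}$$

Conversely, let $\bar r$ interpolate the $r_j$ linearly. It is convex and non-increasing. Every cover has $|U_j|\le K_j$, and so $r(U_j)\ge\bar r(K_j)$ and $K_q\ge d$. The trapezoid rule overestimates the integral of a convex function. Hence the value (1) is at least $2\int_0^d\bar r$, which equals (8). Lemma 5.4 completes the proof. ∎

*Proof of Theorem 5.2(b).* Define

$$s_S=\int_0^1y^{2(d-|S|)}(1-y^2)^{|S|-1}\ln(1/y)\,dy>0. \tag{9}$$

These components are realized by the bounded response $Y=\mu+\sum_S\sqrt{s_S}\prod_{i\in S}X_i$, where the $X_i$ are independent fair signs. By the binomial theorem,

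$$\sigma_j^2=\int_0^1y^{2j-2}\sum_{l=0}^{d-j}\binom{d-j}{l}y^{2(d-j-l)}(1-y^2)^l\,\ln(1/y)\,dy=\frac1{(2j-1)^2}.$$

Lemma 5.6 gives $H=\kappa(d)^2$ and $W=\kappa(d)$. ∎

### 5.5 A Bound in the Number of Sources

*Proof of Theorem 5.2(c).* Take a schedule that satisfies (6), and a point $u$ with $x_{t-1}<u<x_t$. The *forward hierarchy* at $u$ has levels $A_t\cup\dots\cup A_e$ and counts $1/(x_e-u)$, for $e=t,\dots,n$. The *backward hierarchy* has levels $A_{t-1}\cup\dots\cup A_e$ and counts $1/(u-x_e)$, for $e=t-1,\dots,0$.

Write $C^\pm(u)$ and $V^\pm(u)$ for their costs and variances. By (3), (4) and (6),

$$V^+(u)+V^-(u)=\sum_Ss_S\,(x_{e^+}-x_{e^-})=(Rw)_t=V. \tag{10}$$

This holds at every such $u$, so we are free to choose $u$ to make the costs small.

For $e\ge1$ and $i\in A_e$, consider the distance from $x_e$ back to the position of the previous step containing $i$. Let $G_e$ be the largest of these distances over $i\in A_e$. The distances belonging to any one source sum to 1, so $\sum_eG_e\le d$.

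By subadditivity, step $e\ge t$ contributes at most $c(A_e)/(x_e-u)$ to $C^+(u)$. It contributes nothing unless it contains a source absent from steps $t,\dots,e-1$. In that case, $x_e-u<G_e$.

Remove from $(0,1)$ all positions and all intervals $(x_e-\varepsilon G_e,x_e)$. Also remove the intervals defined in the same way for the backward direction. The remaining set $\Omega$ has length at least $1-2d\varepsilon$, and

$$\int_\Omega C^+(u)\,du\le\sum_{e:\,G_e>0}c(A_e)\int_{\varepsilon G_e}^{G_e}\frac{dy}y\le C\ln(1/\varepsilon).$$

The same bound holds for $C^-$. Hence some $u\in\Omega$ has

$$C^+(u)+C^-(u)\le\frac{2C\ln(1/\varepsilon)}{1-2d\varepsilon}.$$

At this point, Cauchy–Schwarz and (10) give

$$4H\le\Big(\sqrt{C^+V^+}+\sqrt{C^-V^-}\Big)^2\le(C^++C^-)\,V.$$

Taking the infimum over schedules proves (c). ∎

### 5.6 A Bound in the Interaction Order

*Proof of Theorem 5.2(d).* Take a schedule that satisfies (6). Let $p_i\ge1$ count the steps among $1,\dots,n$ that contain $i$. Put $F(\tau)=\{i:p_i\tau\ge1\}$.

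*Keeping the frequencies.* Number the sources so that $p_1\ge\dots\ge p_d$, and let $g_i=c(\{1,\dots,i\})-c(\{1,\dots,i-1\})$. For $i\in A$, submodularity gives

$$g_i\le c(A\cap\{1,\dots,i\})-c(A\cap\{1,\dots,i-1\}).$$

Summing gives $\sum_{i\in A}g_i\le c(A)$, the greedy inequality of Edmonds [1970]. The hierarchy with periods $1/p_i$ therefore costs

$$\int_0^\infty c(F(\tau))\frac{d\tau}{\tau^2}=\sum_ip_ig_i=\sum_{e=1}^n\sum_{i\in A_e}g_i\le C. \tag{11}$$

If $s_S>0$, there are at most $k\max_{i\in S}p_i$ cells for $S$, and their weights sum to 1. Thus $\sum_Iw(I)^2\ge\frac1k\min_{i\in S}1/p_i$. By (3) and (5), this hierarchy has variance at most $kV$, which proves $H\le kW$.

*A random hierarchy.* Put $L=k/\eta>1$ and draw $u$ uniformly from $(0,1)$. Let $Z_i$ be the distance from $u$ to the next position of a step containing $i$. Then

$$\Pr(Z_i\le\tau)\le p_i\tau,\qquad E\Big(\min_{i\in S}Z_i\Big)=\tfrac12\sum_{S\text{-cells }I}w(I)^2. \tag{12}$$

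Use the periods

$$T_i=\min\big\{1/p_i,\ \max\{Z_i,\,1/(Lp_i)\}\big\}.$$

*Its cost.* The set $U(\tau)$ is the union of $F(\tau)$ and the sets $A_e\cap F(L\tau)$ with $u<x_e\le u+\tau$. Add these sets to $F(\tau)$ one at a time. By submodularity and monotonicity, each raises the cost by at most $c(A_e\cap F(L\tau))-c(A_e\cap F(\tau))$. Each step is included with probability at most $\tau$, so

$$E\,c(U(\tau))\le c(F(\tau))+\tau\sum_{e=1}^n\big[c(A_e\cap F(L\tau))-c(A_e\cap F(\tau))\big].$$

The function $\tau\mapsto c(A_e\cap F(\tau))$ rises from 0 to $c(A_e)$ in finitely many jumps. A jump at $\tau_0$ contributes to the bracket exactly on $[\tau_0/L,\tau_0)$. The bracket thus integrates to $c(A_e)\ln L$ against $d\tau/\tau$. By (5) and (11),

$$E(C_h)\le(1+\ln L)\,C.$$

*Its variance.* The lower limits on the periods could occasionally make the variance large. To control this, take any fixed hierarchy with periods $T'_i$, cost $C'$ and variance $V'$, and use $T''_i=\min(T_i,T'_i)$. By subadditivity, the combined hierarchy has

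$$E(C'')\le(1+\ln L)\,C+C'.$$

Let $|S|\le k$. Suppose that $\min_ST_i>\tau$ although $\min_SZ_i\le\tau$. Then some $i\in S$ has both $Z_i\le\tau$ and $p_i\tau<1/L$. By (12), this has probability at most $k/L=\eta$. Consequently,

$$\Pr\big(\min_ST''_i>\tau\big)\le\Pr\big(\min_SZ_i>\tau\big)+\eta\,\mathbf 1\big[\min_ST'_i>\tau\big].$$

Integrate over $\tau$, multiply by $s_S$ and sum. Equations (3), (5) and (12) give $E(V'')\le V/2+\eta V'$.

*Combining the bounds.* Every outcome has $C''V''\ge H$. By Cauchy–Schwarz,

$$H\le E(C'')\,E(V'')\le\big((1+\ln L)C+C'\big)\big(V/2+\eta V'\big).$$

Multiplying all $T'_i$ by a constant divides $C'$ and multiplies $V'$ by that constant. The best constant gives

$$\sqrt H\le\sqrt{(1+\ln L)\,CV/2}+\sqrt{\eta\,C'V'}.$$

Let $C'V'$ tend to $H$ and $CV$ tend to $W$, and rearrange. ∎

### 5.7 Whole-Number Repetition Counts

*Proof of Theorem 5.2(e).* The first claim is Roundy's power-of-two rounding, in its randomized form. Draw $\xi$ uniformly from $[0,1)$. Round each $N_j$, on the logarithmic scale, to the nearest number of the form $2^{\xi+l}$ with $l$ an integer.

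The counts remain non-increasing, and consecutive ratios become integers. Each count is multiplied by $2^\zeta$, where $\zeta$ is uniform on $[-\frac12,\frac12]$. Since $E(2^{\pm\zeta})=1/(\sqrt2\ln2)$, the expected cost and the expected variance are both multiplied by this number. By Cauchy–Schwarz, some $\xi$ multiplies the work by at most $1/(2\ln^22)$. Finally, rescale so that $N_\ell=1$.

For the second claim, let the distinct steps be $U_1\subset\dots\subset U_\ell=D$. Let $N_j$ count the steps among $0,\dots,n-1$ that contain $U_j$. Then $C=C_h$. A set $S$ first met by $U_j$ has $N_j$ cells, whose squared weights sum to at least $1/N_j$. Hence $V\ge V_h$. ∎

### 5.8 Confidence Interval for the Ratio of Means

Suppose that an old and a new system, both with positive means, are measured independently. Each repeats a fixed schedule, for times $\mathcal B_{\rm old}$ and $\mathcal B_{\rm new}$. As these times grow, the interval of Fieller [1954] has the usual first-order half-width

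$$z_{1-\alpha/2}\,\frac{\mu_{\rm new}}{\mu_{\rm old}}\sqrt{\frac{(CV)_{\rm old}}{\mathcal B_{\rm old}\,\mu_{\rm old}^2}+\frac{(CV)_{\rm new}}{\mathcal B_{\rm new}\,\mu_{\rm new}^2}},$$

where $z_{1-\alpha/2}$ is the normal quantile. If Theorem 5.2 gives $H\le\lambda W$ for both systems, then balanced hierarchies achieve an asymptotic half-width within a factor $\sqrt{1.041\,\lambda}$ of that of any pair of schedules.

## 6. Evaluation

This section consists of calculations within the model. We have not measured how strongly the sources interact in real systems.

### 6.1 Size of the Worst Case

The table brackets the worst-case ratio $H/W$ for $d$ sources and arbitrary monotone subadditive costs. Its last column bounds the loss in asymptotic interval width, including rounding.

| $d$ | Attained, by (b) | Upper bound, by (c) | $\varepsilon$ used | Width factor at most |
|---|---|---|---|---|
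| 2 | 1.33 | 1.85 | 0.07 | 1.39 |
| 3 | 1.53 | 2.12 | 0.04 | 1.49 |
| 5 | 1.78 | 2.45 | 0.02 | 1.60 |
| 10 | 2.13 | 2.88 | 0.009 | 1.73 |
| 100 | 3.28 | 4.22 | 0.0006 | 2.10 |

For their FFT benchmark, Kalibera and Jones report a warm-up of 19 measurements and a build that costs 5343 measurements. This gives $m=5363$ and $\kappa(m)<5.28$. The bound holds however finely the build is divided into independent sources.

### 6.2 Pairwise Conflicts

Let each of $d$ components be placed uniformly in one of several cache sets. Charge a fixed delay for each pair that collides, and let $c(A)=|A|$. Only pairs have non-zero variance components, and we scale these to 1.

Then $\sigma_j^2=d-j$, and Lemma 5.6 gives

$$H=\Big(\sum_{j<d}\sqrt j\Big)^2\sim\tfrac49d^3,\qquad W=\tfrac16(d-1)d(2d-1)\sim\tfrac13d^3.$$

For many components, rotation saves a quarter of the time taken by the best hierarchy.

### 6.3 Costs That Are Not Submodular

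Part (d) fails without submodularity, even for $k=1$. Take one source for each non-empty $S\subseteq\{1,\dots,m\}$. Let the response be additive, and give source $S$ the variance in (9), with $m$ in place of $d$. Let the cost of a family of sources be the least size of a set that meets all its members. This cost is monotone and subadditive.

Rotating through the families $\{S:i\in S\}$ reproduces the costs and covariances of the rotation in part (b). Hence $W\le\kappa(m)$.

On the other hand, a family of cost $j$ leaves covariance at least $r_j$. For any hierarchy, put $T_{(j)}=\inf\{\tau:c(U(\tau))\ge j\}$ for $j=1,\dots,m$. By (5), $C_h=\sum_j1/T_{(j)}$ and $V_h\ge\sum_j\sigma_j^2T_{(j)}$. Thus $H\ge\kappa(m)^2$, and $H/W$ is unbounded.

**Summary.** With submodular costs and no interactions, a balanced hierarchy comes within 4.1% of every schedule in work. Pairwise interactions already allow a larger loss, and with interactions of higher order the worst case grows logarithmically.

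## 7. Conclusion

Within our model, the loss from nesting is logarithmic in the cost ratio, and for real-valued counts and integer $m$ its worst case is exactly $1+\frac13+\dots+\frac1{2m-1}$. The extreme systems have equally expensive components that interact strongly. For these systems, the best experiment rebuilds one component at a time.

We have determined the worst case in terms of $d$ or $k$ only to leading order. If all single sources cost the same, then $m\le d$, and the exact worst case for $d$ sources is $\kappa(d)$. We do not know whether unequal costs can exceed it. Our model also excludes cheap recombination of stored builds, the cost of estimating the variance components, and drift in the state of the machine, for which see Melis [2026].

## References

Arnouts, H. and Goos, P. 2012. Staggered-level designs for experiments with more than one hard-to-change factor. *Technometrics* 54.

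Cochran, W. G. 1977. *Sampling Techniques*, 3rd ed. Wiley.

Cohen, E., Hassidim, A., Kaplan, H., Mansour, Y., Raz, D., and Tzur, Y. 2013. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792.

Cohen, E., Kaplan, H., and Mansour, Y. 2013. Scheduling subset tests: One-time, continuous, and how they relate. *APPROX*.

Curtsinger, C. and Berger, E. D. 2013. Stabilizer: Statistically sound performance evaluation. *ASPLOS*.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Efron, B. and Stein, C. 1981. The jackknife estimate of variance. *Annals of Statistics* 9.

Federgruen, A. and Zheng, Y.-S. 1992. The joint replenishment problem with general joint cost structures. *Operations Research* 40.

Feige, U., Lovász, L., and Tetali, P. 2004. Approximating min sum set cover. *Algorithmica* 40.

Fieller, E. C. 1954. Some problems in interval estimation. *Journal of the Royal Statistical Society B* 16.

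Glynn, P. W. and Whitt, W. 1992. The asymptotic efficiency of simulation estimators. *Operations Research* 40.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Hoyt, C. and Owen, A. B. 2020. Efficient estimation of the ANOVA mean dimension, with an application to neural net classification. arXiv:2007.01281.

Jansen, M. J. W., Rossing, W. A. H., and Daamen, R. A. 1994. Monte Carlo estimation of uncertainty contributions from several independent multivariate sources. In *Predictability and Nonlinear Modelling in Natural Sciences and Economics*.

Kahalé, N. 2020. Randomized dimension reduction for Monte Carlo simulations. *Management Science* 66. arXiv:1708.07466.

Kahalé, N. 2021. On the effective dimension and multilevel Monte Carlo. arXiv:2111.03561.

Kalibera, T. and Jones, R. 2013. Rigorous benchmarking in reasonable time. *ISMM*.

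Kalibera, T. and Jones, R. 2020. Quantifying performance changes with effect size confidence intervals. arXiv:2007.10899.

Melis, G. 2026. The right call for software benchmarking: Consistent decisions in stateful environments. arXiv:2606.17261.

Mytkowicz, T., Diwan, A., Hauswirth, M., and Sweeney, P. F. 2009. Producing wrong data without doing anything obviously wrong! *ASPLOS*.

Roundy, R. 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science* 31.

Teo, C.-P. and Bertsimas, D. 2001. Multistage lot sizing problems via randomized rounding. *Operations Research* 49.
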